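\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\normone}[1]{\lVert#1\rVert_1}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Rpub}{R_{\mathrm{pub}}}
\newcommand{\Rpriv}{R_{\mathrm{priv}}}
\newcommand{\Rad}{R_{\mathrm{ad}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Private Coins Cost Grothendieck's Constant:\\
Manipulation-Resistant Private Quantization via\\ Two-Sided Kashin Representations}}
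\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The locally private quantizer SSTQ avoids shared randomness by letting each client draw the index of the Kashin coefficient that it reports. A dishonest client need not draw this index at random. We ask what that freedom costs, and show that in the high-privacy regime the answer is Grothendieck's constant. Suppose that the mean of vectors in the unit ball of $\R^d$ is estimated under $\epsilon$-local differential privacy, and that an $\alpha$ fraction of the clients send arbitrary messages. As $\epsilon$ and $\alpha/\epsilon$ tend to zero, the optimal large-sample Euclidean error is $(2+o(1))\,\alpha/\epsilon$ with public coins and $(2+o(1))\,K_G(d)\,\alpha/\epsilon$ with private coins, uniformly in $d$. Here $K_G(d)$ is the real Grothendieck constant of order $d$. A variant of SSTQ comes within any fixed $\gamma>0$ of this constant using $\log_2 d+O_\gamma(1)$ bits per message and a weighted least-squares decoder. It rests on an exact factorization of the inner product into $O_\gamma(d)$ products of bounded functions, of total weight at most $K_G(d)+\gamma$. If the adversary may choose its victims after seeing their messages, the same constant determines the smallest confidence region for the mean, and neither public coins nor sequential interaction improves it.
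\end{abstract}

\section{Introduction and Motivation}

Kashin representations are a standard tool for mean estimation under local differential privacy (LDP) with little communication~\cite{fgv,cko}. They expand a unit vector of $\R^d$ into $N=O(d)$ uniformly small coefficients, so that a noisy report of one random coefficient has variance of the optimal order when $\epsilon\le1$. In the SSTQ mechanism of Javanmard, Woodruff and Mirrokni~\cite{sstq}, the client draws the index of that coefficient and transmits it. This \emph{private-coin} design needs no coordination with the server, and it is one of the features by which those authors distinguish SSTQ from SQKR~\cite{cko}.

The design also gives a dishonest client something to choose. If an $\alpha$ fraction of the clients name the same index and report the largest codeword, the average decoded by SSTQ moves by order $\alpha\sqrt d/\epsilon$ (Appendix~\ref{app:curse}). In one dimension, the effect of such clients is only of order $\alpha/\epsilon$. This leads to our question: \emph{how much robustness is necessarily lost when clients toss their own coins?}

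There are two familiar defenses. The first returns the coins to the server, as in the nearly rate-optimal protocols of Cheu, Smith and Ullman~\cite{csu}. It requires each report to be linked to its sender, which rules out anonymous collection~\cite{ft}. The second keeps the randomizer and replaces the average by a robust estimator. For the standard hemisphere randomizer~\cite{djw}, we show in Appendix~\ref{app:curse} that every such estimator loses an unbounded factor.

We use a third resource, which is that Kashin coefficients are not unique. We select them so that the honest coefficient vectors span an error-correcting code over the reals. Since honest indices are uniform whatever the data, the server can also see how many surplus reports each index has received. Together these two facts reduce the cost of private coins to Grothendieck's constant $K_G$, which lies between $1.67$ and $1.79$. In the high-privacy regime we prove that no protocol does better.

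\begin{table}[htbp]
\centering
\caption{Large-sample Euclidean error when an $\alpha$ fraction of the clients is dishonest, in units of $\alpha/((1-\alpha)\tau)$, where $\tau=\tanh(\epsilon/2)$. The regime is $\epsilon\to0$, $\alpha/\epsilon\to0$.}
\label{tab:main}
\resizebox{\textwidth}{!}{
\begin{tabular}{llll}
\toprule
\textbf{Mechanism} & \textbf{Coins} & \textbf{Bits per Client} & \textbf{Error Floor}\\
\midrule
Cheu--Smith--Ullman~\cite{csu}, upper and lower bounds & public & --- & $\widetilde O(1)$ and $\Omega(1)$\\
Hemisphere (Theorem~\ref{thm:price}) & public & $1$ & $1$, which is optimal\\
SSTQ (Flat-RR)~\cite{sstq}, linear decoder & private & $\lceil\log_2N\rceil+b$ & $\Omega(\sqrt d)$\\
Hemisphere, any decoder, large $d$ (Theorem~\ref{thm:hemi}) & private & continuous output & $\Omega(\sqrt{\log(\tau/\alpha)})$\\
\textbf{Two-Sided SSTQ} (Theorems~\ref{thm:robust} and~\ref{thm:rep}) & private & $\log_2d+O_\gamma(1)$ & $\le K_G(d)+\gamma$\\
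\textbf{Every protocol} (Theorem~\ref{thm:price}) & private & unlimited & $\ge(1-o(1))K_G(d)$\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Our Contributions}
\begin{itemize}[leftmargin=*]
\item \textbf{The exact price of private coins:} The ratio of the optimal private-coin and public-coin errors tends to $K_G(d)$ as $\epsilon$ and $\alpha/\epsilon$ tend to zero (Theorem~\ref{thm:price}). Thus it is $1$ on the line, $\sqrt2$ in the plane, and $K_G$ in high dimension. For protocols that send a data-independent index and one private bit, this holds at every privacy level.
\item \textbf{Two-sided Kashin representations:} We construct maps $f,g$ from the unit ball to $[-1,1]^N$ with $\ip{x}{\theta}=\frac LN\ip{f(x)}{g(\theta)}$ for all $x,\theta$, where $L\le K_G(d)+\gamma$ and $N=O_\gamma(d)$ (Theorem~\ref{thm:rep}). Every such pair has $L\ge K_G(d)$ and $N\ge d$.
\item \textbf{A decoder that loses no constant:} One weighted least-squares projection, with weights read from the index counts, turns the level $L$ into the same constant in the error (Theorem~\ref{thm:robust}).
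\item \textbf{Adaptive attacks:} Against an adversary who first inspects the messages, $K_G(d)$ determines the optimal confidence region, even among sequentially interactive public-coin protocols (Theorem~\ref{thm:adaptive}).
\end{itemize}

\subsection{Distinctions from Prior Kashin-Based LDP Mechanisms}

Our client is the SSTQ client with a two-point codebook, applied to a new representation. There are three differences.

First, an ordinary Kashin representation is a factorization of $\ip x\theta$ in which $f$ is bounded and $g$ is linear. The coordinates of a linear $g$ reach order $\sqrt d$, which is what the attack above exploits. We make both factors bounded, and our frame need not be tight.

Second, the analyses in~\cite{cko,sstq} apply to any selection of bounded coefficients. Ours depends on the linear span of the selected vectors.

Third, SSTQ samples the index independently of the data so that it costs no privacy. We use the same independence to locate the attack.

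\section{Related Work and Mathematical Preliminaries}
\subsection{Related Work}

\textbf{Manipulation of Local Protocols.} The closest work is~\cite{csu}, which introduced the threat model. For Euclidean mean estimation it bounds the effect of manipulation between $\Omega(\alpha/\epsilon)$ and $\widetilde O(\alpha/\epsilon)$, the latter with public coins. Acharya, Sun and Zhang~\cite{asz} study discrete distributions under a stronger adversary, and we use their idea of attacking through a coupling. Chhor and Sentenac~\cite{cs} learn discrete distributions with private coins, within a factor $\sqrt{\log(1/\alpha)}$ of their lower bound. Grothendieck's inequality enters their work in a different role, to make an outlier filter efficient. Recent papers treat histograms~\cite{sih} and sparse vectors~\cite{zhao}, and~\cite{lby} treats contamination before privatization. We know of no earlier result that identifies the leading constant for Euclidean mean estimation under manipulation in a dimension greater than one.

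\textbf{Grothendieck's Inequality and Kashin Splittings.} The dual form of Grothendieck's inequality writes $\ip x\theta$ as $K_G$ times an \emph{integral} of products of bounded functions. The link between this form and Kashin's orthogonal splittings is classical~\cite[Section~3]{pisier}, and Lemma~\ref{lem:pad} is a finite version of that link. In physics, such a factorization is a local hidden variable model for noisy quantum correlations~\cite{agt}. Bowles et al.~\cite{bhqb} use inscribed polyhedra to make the hidden variable finite. Lemma~\ref{lem:small} does likewise, and needs exponentially many terms in the dimension. Random projection to a constant dimension was used by Raghavendra and Steurer~\cite{rs} to approximate $K_G$. What Theorem~\ref{thm:rep} adds is an exact identity on the whole ball that has both linearly many terms and a nearly optimal constant.

\subsection{Mathematical Preliminaries}

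Let $B^d$ be the Euclidean unit ball. For a signed measure $\nu$, the norm $\normone\nu$ is the total mass of $|\nu|$. Throughout, $0<\alpha<1/2$ is known to the server, and
\[
\tau=\frac{e^\epsilon-1}{e^\epsilon+1},\qquad \bar\alpha=\frac{\alpha}{1-\alpha},\qquad n_0=n-\lfloor\alpha n\rfloor .
\]

\noindent\textbf{Protocols.} A channel $Q$ from $B^d$ to a standard Borel space is \emph{$\epsilon$-LDP} if $Q(A\mid x)\le e^\epsilon Q(A\mid x')$ for all $x,x',A$. Adding this inequality to the one for $A^c$ with $x,x'$ exchanged gives
\begin{equation}\label{eq:tv}
Q(A\mid x)-Q(A\mid x')\le\tau .
\end{equation}
We write $Q\nu=\int Q(\cdot\mid x)\,d\nu(x)$. There are $n$ clients, with inputs drawn independently from a \emph{population} $P$ on $B^d$ with mean $\mu$. Client $t$ sends one message through an $\epsilon$-LDP channel $Q_t$. In a \emph{private-coin} protocol, $Q_1,\dots,Q_n$ are fixed in advance and may differ. In a \emph{public-coin} protocol, they may depend on a random string known to everyone. In a \emph{sequentially interactive} protocol, $Q_t$ may also depend on the messages received earlier. A protocol is \emph{one-bit} if each $Q_t$ outputs a pair $(J,S)$, with $J$ independent of the input and $S\in\{\pm1\}$.

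\begin{definition}[Static attacks and error floors]
In a \emph{static attack}, an adversary who knows $P$ and the protocol selects at most $\alpha n$ clients, independently of the inputs and of the protocol's coins. It then observes everything and chooses the messages of those clients. The \emph{error floor} of a class of protocols is
\[
\limsup_{n\to\infty}\ \inf_{\text{protocol},\,\hat\mu}\ \sup_{P,\ \text{attack}}\ \E\norm{\hat\mu-\mu}.
\]
We denote it by $\Rpub$ for public coins and by $\Rpriv$ for private coins.
\end{definition}

The choice of clients is ``public-string-oblivious'' in the terminology of~\cite{csu}. Our lower bounds also hold for the limit inferior.

\begin{definition}[Grothendieck constants]
For a real matrix $A$, let $\|A\|_{\infty\to1}=\max_{s_i,t_j\in[-1,1]}\sum_{i,j}A_{ij}s_it_j$. The constant $K_G(d)$ is the least $K$ such that $\sum_{i,j}A_{ij}\ip{\theta_i}{x_j}\le K\|A\|_{\infty\to1}$ for all $A$ and all unit vectors $\theta_i,x_j\in\R^d$.
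\end{definition}

The sequence $K_G(d)$ is nondecreasing and converges to $K_G$. One has $K_G(1)=1$, $K_G(2)=\sqrt2$~\cite{krivine}, and $1.67<K_G<1.79$~\cite{pisier}. See~\cite{saha,hjm} for recent progress on its value.

\begin{theorem}[Kashin~\cite{kashin}; Szarek~\cite{szarek}]\label{thm:kashin}
There is an absolute constant $\kappa\ge1$ with the following property. For every $D\ge1$, with probability greater than $1/2$, a uniformly random $2D$-dimensional subspace $E\subset\R^{3D}$ satisfies $\norm v\le\kappa\normone v/\sqrt{3D}$ for all $v\in E$.
\end{theorem}

We also use the fact that, for $0<\delta<1$, the unit sphere of $\R^k$ has a $\delta$-net with at most $(3/\delta)^k$ points.

\section{Two-Sided SSTQ}\label{sec:alg}

\begin{definition}[Two-sided Kashin representation]
A \emph{two-sided Kashin representation} of length $N$ and level $L>0$ is a pair of Borel maps $f,g:B^d\to[-1,1]^N$ such that
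\begin{equation}\label{eq:rep}
\ip x\theta=\frac LN\sum_{j=1}^Nf_j(x)\,g_j(\theta)\qquad\text{for all }x,\theta\in B^d .
\end{equation}
Its \emph{frame} is the matrix $U\in\R^{N\times d}$ with entries $U_{jk}=Lg_j(e_k)$ and rows $u_j^\top$. Its \emph{code} is the subspace $\cC=\operatorname{span}f(B^d)$.
\end{definition}

\noindent\textbf{The Algorithmic Pipeline.} The map $f$, the frame and a basis of the code are fixed and public. The client samples one coefficient of $f(x)$, rounds it to a sign without bias, and applies randomized response. Algorithm~\ref{alg:enc} merges the last two steps. The server forms the signed histogram $h$ of the reports. Where SSTQ would apply $U^\top$ directly, Algorithm~\ref{alg:dec} first projects $h$ onto the code, placing less trust in indices whose counts are abnormal.

\begin{algorithm}[ht]
\caption{Two-Sided SSTQ: Client}\label{alg:enc}
\begin{algorithmic}[1]
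\REQUIRE $x\in B^d$ and the map $f$.
\STATE \textbf{Index:} Draw $J$ uniformly from $[N]$.
\STATE \textbf{Private sign:} Draw $S\in\{\pm1\}$ with $\Pr(S=1\mid J)=(1+\tau f_J(x))/2$.
\RETURN $(J,S)$, using $\lceil\log_2N\rceil+1$ bits.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Two-Sided SSTQ: Server}\label{alg:dec}
\begin{algorithmic}[1]
\REQUIRE Messages $(J_t,S_t)_{t\le n}$, the frame $U$ and the code $\cC$.
\STATE \textbf{Histograms:} Set $c_j=\frac1{n_0}\sum_t\mathbf 1\{J_t=j\}$ and $h_j=\frac1{n_0}\sum_tS_t\mathbf 1\{J_t=j\}$.
\STATE \textbf{Weights:} Set $w_j=|c_j-1/N|+\eta$, where $\eta=1/\sqrt{Nn_0}$.
\STATE \textbf{Projection:} Let $\hat h$ minimize $\sum_j(v_j-h_j)^2/w_j$ over $v\in\cC$.
\RETURN $\hat\mu=U^\top\hat h/\tau$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Theoretical Guarantees.} The proofs for this section are in Appendix~\ref{app:alg}. The first lemma explains the role of $g$: it certifies that the frame is well behaved on the code.

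\begin{lemma}[Stability on the code]\label{lem:code}
We have $U^\top f(x)=Nx$ for all $x\in B^d$, and $\norm{U^\top v}\le L\normone v$ for all $v\in\cC$.
\end{lemma}

The usual guarantees for honest clients are retained.

\begin{theorem}[Privacy and unbiasedness]\label{thm:honest}
Algorithm~\ref{alg:enc} is $\epsilon$-LDP. The vector $\hat x=Su_J/\tau$ satisfies $\E[\hat x\mid x]=x$ and $\norm{\hat x}^2\le L^2d/\tau^2$.
\end{theorem}

\begin{theorem}[Error under attack]\label{thm:robust}
For every population and every static attack, Algorithm~\ref{alg:dec} satisfies
\[
\E\norm{\hat\mu-\mu}\le\frac L\tau\Bigl(\bar\alpha+7\sqrt{N/n_0}\Bigr).
\]
\end{theorem}

\section{Optimal Level at Constant Redundancy}\label{sec:rep}

Theorem~\ref{thm:robust} calls for a small level and a small length. Both can be had at once.

\begin{theorem}[Optimal representations]\label{thm:rep}
There is an absolute constant $C$ such that, for all $d\ge1$ and $0<\gamma\le1/2$, there is a two-sided Kashin representation with
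\[
L\le K_G(d)+\gamma,\qquad N\le d\,\exp\bigl(C\gamma^{-2}\log(1/\gamma)\bigr).
\]
Conversely, every two-sided Kashin representation has $L\ge K_G(d)$ and $N\ge d$.
\end{theorem}

The proof is in Appendix~\ref{app:rep}. It embeds $\R^d$ into $O_\gamma(d)$ blocks of constant dimension, clips each block to its unit ball, and applies Grothendieck's inequality in each block. The error made by clipping is itself a sum of inner products of short vectors. It can therefore be represented \emph{exactly} by a cruder Kashin construction, at little cost in the level.

For fixed $\gamma$, the resulting protocol sends $\log_2d+O(1)$ bits. For $\epsilon\le1$, its sampling error is $O(\sqrt{d/n}/\epsilon)$, the minimax order without attacks~\cite{djw}.

\begin{remark}[Message length]
The term $\log_2d$ cannot be removed if all clients use the same channel $Q$. With at most $d$ symbols, the $d$ vectors $Q(\cdot\mid e_k)-Q(\cdot\mid-e_k)$ each sum to zero and are linearly dependent. Two populations with different means then produce the same messages, even when $\alpha=0$.
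\end{remark}

\section{The Price of Private Coins}\label{sec:price}

We now state the main result.

\begin{theorem}[Price of private coins]\label{thm:price}
For every $0<\gamma\le1/2$ there is $a_\gamma>0$ such that, for all $d\ge1$, $\epsilon>0$ and $0<\alpha\le a_\gamma\tau$,
\[
\Rpub=\frac{\bar\alpha}{\tau}
\qquad\text{and}\qquad
(1-\gamma)\,\frac{2}{e^\epsilon+1}\,K_G(d)\ \le\ \frac{\Rpriv}{\Rpub}\ \le\ K_G(d).
\]
If only one-bit protocols are allowed, the same statements hold without the factor $2/(e^\epsilon+1)$.
\end{theorem}

The lower bound uses two lemmas. To state them, set $\sigma=(e^\epsilon-1)/2$ for general protocols and $\sigma=\tau$ for one-bit protocols. Thus $\tau/\sigma$ equals $2/(e^\epsilon+1)$ and $1$, respectively. The first lemma turns the rows of a nearly extremal Grothendieck matrix into perturbations of a population. No private channel can be sensitive to all of them.

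\begin{lemma}[Hard populations]\label{lem:hard}
For every $0<\gamma\le1/2$ there is $r_0\in(0,1]$ with the following property. In every dimension $d$, there are a population $P_0$, finitely many signed measures $\nu_i$, unit vectors $\theta_i$ and a probability vector $(\pi_i)$ such that:
\begin{enumerate}[label=(\roman*)]
\item for $0\le r\le r_0$, the measures $P_0\pm r\nu_i$ are populations with means $\pm r\theta_i$;
\item for every $\epsilon$ and every allowed $\epsilon$-LDP channel $Q$, we have $\sum_i\pi_i\normone{Q\nu_i}\le\sigma/K$, where $K=(1-\gamma)K_G(d)$.
\end{enumerate}
\end{lemma}

In the plane, the matrix is $\bigl(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\bigr)$, familiar from the CHSH inequality. The population $P_0$ is uniform on $\{\pm e_1,\pm e_2\}$, and the two perturbations tilt it along the diagonals.

The second lemma is the usual two-point argument for Huber contamination (see~\cite{cgr}), with a separate contamination probability for each client.

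\begin{lemma}[Static attack]\label{lem:attack}
Let $P_0\pm r\nu$ be populations with means $\pm r\theta$, where $\norm\theta=1$. Consider a private-coin or public-coin protocol. Suppose that $\normone{Q_t\nu}\le s_t$ for all values of the public coins, where the numbers $s_t$ are deterministic, $\frac1n\sum_ts_t\le s$, and $rs<\bar\alpha$. Then every estimator has worst-case risk at least $r(1-o(1))$ under static attacks, where the $o(1)$ term depends only on $n$, $\alpha$ and $rs$.
\end{lemma}

Both lemmas and Theorem~\ref{thm:price} are proved in Appendix~\ref{app:price}.

\section{Adaptive Attacks and Interactive Protocols}\label{sec:adaptive}

Public coins help against a static attack because the adversary cannot choose which coins its clients receive. In an \emph{adaptive attack}, the adversary sees the inputs, coins and honest messages, and replaces any $\alpha n$ or fewer of the messages~\cite{asz}. Against an interactive protocol it decides as each message is sent.

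In this model we measure accuracy by confidence regions. Let $\Rad$ be the infimum of those $r$ for which, as $n\to\infty$, some protocol outputs a set of diameter at most $2r$ that contains $\mu$ with probability $1-o(1)$, uniformly over populations and adaptive attacks.

\begin{theorem}[Adaptive attacks]\label{thm:adaptive}
Under the hypotheses of Theorem~\ref{thm:price},
\[
(1-\gamma)\,\frac2{e^\epsilon+1}\,K_G(d)\,\frac{2\alpha}\tau\ \le\ \Rad\ \le\ K_G(d)\,\frac{2\alpha}\tau .
\]
The lower bound holds for sequentially interactive public-coin protocols, while the upper bound uses only the private-coin client of Algorithm~\ref{alg:enc}. For one-bit protocols the factor $2/(e^\epsilon+1)$ can be omitted.
\end{theorem}

The proof is in Appendix~\ref{app:adaptive}. By Jung's theorem, a set of diameter $2r$ lies in a ball of radius $\sqrt2\,r$. The best high-probability error of a point estimate under adaptive attacks therefore lies between $\Rad$ and $\sqrt2\,\Rad$.

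\begin{remark}[The constant disappears at low privacy]
For general protocols, some restriction on $\epsilon$ is needed. Regev and Toner~\cite{rt} construct a random variable $\omega$, a sign $A(x,\omega)$, a two-bit string $c(x,\omega)$ and a sign $B(\theta,\omega,c)$ with $\E[AB]=\ip x\theta$ for all unit $x,\theta$. Let the client round its input to the sphere without bias, and send $\omega$ together with $(A,c)$ privatized by randomized response on eight labels. On the privatized message, $AB$ has mean $\frac{e^\epsilon-1}{e^\epsilon+7}\ip x\theta$. Averaging these signs for each $\theta$ in a fine net gives $\Rad\le2\alpha\,\frac{e^\epsilon+7}{e^\epsilon-1}$, which tends to $2\alpha$ as $\epsilon\to\infty$.
\end{remark}

\bigskip
\noindent\textbf{Conclusion and Limitations.} At high privacy and small corruption, letting clients toss their own coins multiplies the unavoidable error by Grothendieck's constant, and an SSTQ-type quantizer of constant redundancy comes arbitrarily close to this limit. Our bound on the redundancy grows very quickly as $\gamma\to0$, and the robust decoder is not unbiased. We have not determined the constant for multi-bit protocols at a fixed $\epsilon$, or for point estimation under adaptive attacks.

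\newpage
\appendix

\section{Fragility of Existing Private-Coin Mechanisms}\label{app:curse}

\noindent\textbf{The Linear Decoder of SSTQ.} In the notation of~\cite{sstq}, the frame satisfies $U^\top U=\frac NdI$, and a unit vector is written as $x=\frac dNU^\top y$ with $\|y\|_\infty\le B$. Hence $1\le\sqrt{d/N}\,\norm y\le\sqrt d\,B$, and some row has $\norm{u_j}\ge1$. Under Flat Randomized Response, the message that reports the codeword $B$ at this index is decoded as $dBu_j/(p-q)$, where $p-q\le\tau$. Its norm is at least $\sqrt d/\tau$. If $\mu=0$ and $\alpha n$ clients send this message, the expected average has norm at least $\alpha\sqrt d/\tau$.

\medskip
\noindent\textbf{The Hemisphere Randomizer.} Let $\omega$ be uniform on the unit sphere, and let $S$ be a sign with
\begin{equation}\label{eq:hemi}
\E[S\mid\omega,x]=\tau\norm x\sign\ip\omega x .
\end{equation}
Up to scaling, $S\omega$ is the output of the mechanism of~\cite{djw}. When $\omega$ is a public coin, this randomizer attains $\Rpub$ (Appendix~\ref{app:price}). When the client draws $\omega$, no decoder comes within a constant factor of $\Rpub$.

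\begin{theorem}\label{thm:hemi}
There is an absolute constant $c>0$ with the following property. Let $\alpha\le c\tau$, and let $d$ be large enough in terms of $\alpha/\tau$. If each client draws $\omega$ privately and sends $(\omega,S)$, then the error floor of the best decoder is at least $c\,\frac\alpha\tau\sqrt{\log(\tau/\alpha)}$.
\end{theorem}

\begin{proof}
Let $Q$ be this channel, and let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$.

\textbf{Step 1: A family of perturbations.} For $s\in\R$, let $P_s$ be the law of $(se_1+\xi)/\sqrt{1+s^2}$, where $\xi$ is uniform on the unit sphere of $e_1^\perp$. For $s>0$, put $\nu_s=(P_s-P_{-s})/2$ and $\psi_s(z)=2\Phi(sz)-1$. As $d\to\infty$, the variable $z=\sqrt d\,\omega_1$ converges in law to $Z$. Also, $\int\sign\ip\omega x\,d\nu_s(x)$ is a bounded function of $z$ that converges locally uniformly to $\psi_s(z)$. For a fixed finite combination $\nu=\sum_ja_j\nu_{s_j}$ and $F=\sum_ja_j\psi_{s_j}$, it follows that
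\[
\lim_{d\to\infty}\normone{Q\nu}=\tau\,\E|F(Z)| .
\]
Since $\E\psi_s'(Z)=\sqrt{2/\pi}\;s/\sqrt{1+s^2}$, we also have $\int x\,d\nu=\sqrt{\pi/2}\;\E F'(Z)\,e_1$.

\textbf{Step 2: A combination that is flat near zero.} For an integer $k\ge2$ and $0\le j\le k$, take $s_j=\sqrt{(j+1)/k}$ and $a_j=(-1)^j\binom kj\sqrt{\pi/2}/s_j$. Then $\sum_j|a_j|\le2^k\sqrt{\pi k/2}$. With $v=z^2/(2k)$, the binomial theorem gives $F'(z)=e^{-v}(1-e^{-v})^k$. Therefore
\[
F'(z)e^{-z^2/2}=(2k)^{-k}z^{2k}e^{-z^2}H(z),\qquad
H(z)=e^{z^2(\frac14-\frac1{2k})}\Bigl(\frac{\sinh(v/2)}{v/2}\Bigr)^k .
\]
On $[0,\infty)$, the function $H$ is nondecreasing and at least $1$. In particular,
\[
\E F'(Z)\ge(2k)^{-k}\,\Gamma(k+\tfrac12)/\sqrt{2\pi}\ge e^{-O(k)}.
\]
Since $F$ is odd and increasing, $\E|F(Z)|=2\int_0^\infty F'(z)\Pr(Z>z)\,dz\le2\int_0^\infty z^{-1}F'(z)\varphi(z)\,dz$. Reweighting by the nondecreasing function $H$ cannot raise the average of $1/z$. Hence
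\[
\frac{\E|F(Z)|}{\E F'(Z)}\le\frac{\int_0^\infty z^{2k-1}e^{-z^2}dz}{\int_0^\infty z^{2k}e^{-z^2}dz}=\frac{\Gamma(k)}{\Gamma(k+\frac12)}\le\frac1{\sqrt{k-1/2}},
\]
where the last step is the log-convexity of $\Gamma$.

\textbf{Step 3: The attack.} Rescale $\nu$ so that $\int x\,d\nu=e_1$. Then $\normone\nu\le e^{Ck}$ for an absolute $C$, and $\normone{Q\nu}\le2\tau/\sqrt k$ for large $d$. As $\nu$ is odd, the measures $|\nu|/\normone\nu\pm r\nu$ are populations with means $\pm re_1$ whenever $0\le r\le e^{-Ck}$. Lemma~\ref{lem:attack} shows that the floor is at least $\min\{e^{-Ck},\ \alpha\sqrt k/(2\tau)\}$. Take $k=\lfloor\log(\tau/\alpha)/(2C)\rfloor$, which is at least $2$ if $c$ is small. The first term of the minimum is then at least $\sqrt{\alpha/\tau}$, and the claim follows.
\end{proof}

\section{Proofs for Two-Sided SSTQ}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
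By~\eqref{eq:rep}, the $k$th coordinate of $U^\top f(x)$ is $L\ip{f(x)}{g(e_k)}=Nx_k$. Fix a unit vector $\theta$. The identity $\ip{U^\top v}\theta=L\ip v{g(\theta)}$ holds for $v=f(x)$, since both sides equal $N\ip x\theta$. By linearity it holds on $\cC$. Its right side is at most $L\normone v$, and we take the supremum over $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:honest}]
Every message has probability between $(1-\tau)/(2N)$ and $(1+\tau)/(2N)$, and the ratio of these bounds is $e^\epsilon$. Next, $\E[\hat x\mid x]=U^\top f(x)/N=x$. Finally, each entry of $u_J$ is at most $L$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Enlarge the corrupted set to exactly $\lfloor\alpha n\rfloor$ clients, letting the added clients behave honestly, and condition on this set. The other $n_0$ messages are independent and honest. Let $c^\circ$ and $h^\circ$ be their contributions to $c$ and $h$. Then
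\[
\E c^\circ_j=\frac1N,\qquad h^*:=\E h^\circ=\frac\tau N\int f\,dP\in\cC,\qquad U^\top h^*/\tau=\mu .
\]
Both $c_j^\circ$ and $h_j^\circ$ have variance at most $1/(Nn_0)=\eta^2$. Thus $\zeta_j=|h_j^\circ-h_j^*|+|c_j^\circ-1/N|$ satisfies $\E\zeta_j^2\le4\eta^2$ and $\E\zeta_j\le2\eta$.

\textbf{Step 1: The weights dominate the attack.} Put $b_j=c_j-c_j^\circ\ge0$. Then $\sum_jb_j\le\bar\alpha$ and $|h_j-h_j^\circ|\le b_j$. Also, $b_j$ and $|c_j-1/N|$ differ by at most $|c_j^\circ-1/N|$. Consequently,
\begin{equation}\label{eq:dom}
|h_j-h_j^*|\le w_j+\zeta_j,\qquad W:=\sum_jw_j\le\bar\alpha+\normone\zeta+N\eta .
\end{equation}

\textbf{Step 2: The projection loses nothing.} Let $\|v\|_w^2=\sum_jv_j^2/w_j$. In this Euclidean norm, $\hat h-h^*$ is the orthogonal projection of $h-h^*$ onto $\cC$. By the Cauchy--Schwarz inequality,
\[
\normone{\hat h-h^*}\le\sqrt W\,\|\hat h-h^*\|_w\le\sqrt W\,\|h-h^*\|_w\le\tfrac12\bigl(W+\|h-h^*\|_w^2\bigr).
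\]
By~\eqref{eq:dom} and $w_j\ge\eta$, we have $\|h-h^*\|_w^2\le W+2\normone\zeta+\norm\zeta^2/\eta$. Therefore
\[
\normone{\hat h-h^*}\le\bar\alpha+N\eta+2\normone\zeta+\frac{\norm\zeta^2}{2\eta}.
\]
The right side does not depend on the corrupted messages, and its expectation is at most $\bar\alpha+7N\eta$. Since $\hat h-h^*\in\cC$, Lemma~\ref{lem:code} gives $\norm{\hat\mu-\mu}\le\frac L\tau\normone{\hat h-h^*}$.
\end{proof}

\section{Proofs for the Optimal Representation}\label{app:rep}

A \emph{factorization} of a kernel is an expression for it of the form $\sum_{j=1}^M\lambda_jf_j(x)g_j(\theta)$, with $\lambda_j>0$ and $|f_j|,|g_j|\le1$. Its \emph{size} is $M$ and its \emph{mass} is $\sum_j\lambda_j$. When kernels are added, sizes and masses add. Whenever we select a point of a polytope below, we take the point of least Euclidean norm, so that all maps are Borel.

\subsection{Three Ingredients}

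\begin{lemma}[Linear size, constant mass]\label{lem:pad}
For every $D$, the inner product on $B^D\times B^D$ has a factorization of size $3D$ and mass $\kappa^2$.
\end{lemma}

\begin{proof}
Split a random orthogonal matrix of order $3D$ into blocks $O_0,O_1,O_2$ of $D$ columns, with column spaces $E_0,E_1,E_2$. With positive probability, the conclusion of Theorem~\ref{thm:kashin} holds for both $E_0\oplus E_1$ and $E_0\oplus E_2$. Fix such a matrix.

For $x\in B^D$, the functional $v\mapsto\ip{O_0x}v$ on $E_0\oplus E_2$ is bounded by $\kappa\normone v/\sqrt{3D}$. By the Hahn--Banach theorem, it is represented by a vector $y(x)$ with $\|y(x)\|_\infty\le\kappa/\sqrt{3D}$. This means that $y(x)\in O_0x+E_1$. In the same way we obtain $z(\theta)\in O_0\theta+E_2$ with the same bound. Orthogonality gives $\ip{y(x)}{z(\theta)}=\ip x\theta$, and we rescale $y$ and $z$.
\end{proof}

\begin{lemma}[Optimal mass, exponential size]\label{lem:small}
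For $0<\delta<1$, the inner product on $B^k\times B^k$ has a factorization of size at most $(3/\delta)^{2k}+1$ and mass $K_G(k)/(1-\delta)^2$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be a $\delta$-net of the sphere with at most $(3/\delta)^k$ points, and let $\Gamma$ be its Gram matrix. The convex hull of the matrices $st^\top$, for $s,t\in\{\pm1\}^{\mathcal N}$, has support function $\|\cdot\|_{\infty\to1}$. By the definition of $K_G(k)$, it therefore contains $\Gamma/K_G(k)$. Carath\'eodory's theorem writes this matrix as a convex combination of at most $|\mathcal N|^2+1$ matrices $s_jt_j^\top$.

The convex hull of $\mathcal N$ contains $(1-\delta)B^k$. So for $x\in B^k$ there is a probability vector $p(x)$ with $\sum_{u\in\mathcal N}p_u(x)u=(1-\delta)x$. Then $(1-\delta)^2\ip x\theta=p(x)^\top\Gamma p(\theta)$, and we take $f_j(x)=\ip{p(x)}{s_j}$ and $g_j(\theta)=\ip{p(\theta)}{t_j}$.
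\end{proof}

\begin{lemma}[Nearly bounded blocks]\label{lem:blocks}
Let $k\ge4$ and $m=kd$. There are $G_1,\dots,G_m\in\R^{k\times d}$ such that the stacked matrix $G=m^{-1/2}[G_1;\dots;G_m]$ has all singular values in $[1-3/k,1+3/k]$, and
\[
\Delta(x):=\Bigl(\frac1m\sum_{\ell=1}^m\bigl(\norm{G_\ell x}-1\bigr)_+^2\Bigr)^{1/2}\le\frac5{\sqrt k}\qquad\text{for all }x\in B^d .
\]
\end{lemma}

\begin{proof}
Give the $G_\ell$ independent $N(0,1/k)$ entries. With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $(\sqrt d+t)/\sqrt{mk}$ of $1$~\cite[Theorem~II.13]{ds}. Taking $t=2\sqrt d$, the first claim fails with probability at most $2e^{-2}<0.28$.

The number $\Delta(x)$ is the distance from $Gx$ to $(m^{-1/2}B^k)^m$, so it is a $1$-Lipschitz function of $Gx$. For a fixed unit vector $x$, the vector $Gx$ has independent $N(0,1/(mk))$ coordinates, and
\[
\E\Delta(x)^2\le\E\bigl(\norm{G_1x}^2-1\bigr)^2=2/k .
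\]
Gaussian concentration gives $\Pr(\Delta(x)>3/\sqrt k)\le e^{-m(3-\sqrt2)^2/2}\le e^{-kd}$. Hence $\Delta\le3/\sqrt k$ on a $k^{-1/2}$-net of the sphere, except with probability $(3\sqrt k\,e^{-k})^d<0.12$. When both events hold, $\|G\|_{\mathrm{op}}\le2$, and so $\Delta\le5/\sqrt k$ on the whole sphere. Since $\Delta$ is nondecreasing along rays, the bound extends to the ball.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rep}}

Put $\delta=\gamma/20$ and $k=\lceil(60\kappa^2/\gamma)^2\rceil$. Since $K_G<2$, we have $K_G(d)/(1-\delta)^2\le K_G(d)+\gamma/3$.

\textbf{Step 1: A factorization of mass at most $K_G(d)+2\gamma/3$.} If $d\le k$, apply Lemma~\ref{lem:small} in dimension $d$. Otherwise take the matrices of Lemma~\ref{lem:blocks}. Let $x_\ell$ be the point of $B^k$ nearest to $G_\ell x$, and define
\[
T(x)=m^{-1/2}(x_1,\dots,x_m),\qquad \rho(x)=Gx-T(x).
\]
Then $\norm{T(x)}\le1$ and $\norm{\rho(x)}=\Delta(x)\le5/\sqrt k$. Expanding $\ip{Gx}{G\theta}$ gives the exact identity
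\begin{equation}\label{eq:split}
\ip x\theta=\frac1m\sum_{\ell=1}^m\ip{x_\ell}{\theta_\ell}+\ip{\rho(x)}{G\theta}+\ip{T(x)}{\rho(\theta)}+\ip x{(I-G^\top G)\theta}.
\end{equation}
Apply Lemma~\ref{lem:small} to each term of the first sum. As $K_G(k)\le K_G(d)$, this contributes mass at most $K_G(d)+\gamma/3$.

Each remaining term of~\eqref{eq:split} is the inner product of a function of $x$ and a function of $\theta$, in dimension at most $mk$. The products of the bounds on their norms are $10/\sqrt k$, $5/\sqrt k$ and $9/k$. After rescaling, Lemma~\ref{lem:pad} factorizes the three terms with total size at most $9mk$ and total mass at most $20\kappa^2/\sqrt k\le\gamma/3$. In both cases the size is
\[
M\le kd\bigl((3/\delta)^{2k}+1\bigr)+9k^2d .
\]

\textbf{Step 2: Equal weights.} Let $\lambda=\gamma/(3M)$. Replace the $j$th term by $n_j=\lceil\lambda_j/\lambda\rceil$ copies of weight $\lambda$, multiplying $g_j$ by $\lambda_j/(n_j\lambda)\le1$. This gives~\eqref{eq:rep} with $N=\sum_jn_j$ and
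\[
L=N\lambda\le\sum_j\lambda_j+M\lambda\le K_G(d)+\gamma .
\]
As $L\le3$, we get $N\le9M/\gamma$, which is of the stated size.

\textbf{Step 3: The converse.} By~\eqref{eq:rep}, for every matrix $A$ and all unit vectors $\theta_i,x_j$,
\[
\sum_{i,j}A_{ij}\ip{\theta_i}{x_j}=\frac LN\sum_{l=1}^N\sum_{i,j}A_{ij}\,g_l(\theta_i)f_l(x_j)\le L\|A\|_{\infty\to1}.
\]
Thus $L\ge K_G(d)$. By Lemma~\ref{lem:code}, $U^\top$ maps $\R^N$ onto $\R^d$, so $N\ge d$.\qed

\section{Proofs for the Price of Private Coins}\label{app:price}

\subsection{Hard Populations and the Static Attack}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
By the definition of $K_G(d)$, there are a nonzero matrix $A$ and unit vectors $x_j\in\R^d$ such that the numbers $\ell_i=\norm{\sum_jA_{ij}x_j}$ have sum $\ell\ge K\|A\|_{\infty\to1}$. Delete the rows with $\ell_i=0$, which does not increase $\|A\|_{\infty\to1}$. Let $P_0$ be uniform on the set of points $\pm x_j$, and put
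\[
\nu_i=\frac1{2\ell_i}\sum_jA_{ij}\bigl(\delta_{x_j}-\delta_{-x_j}\bigr),\qquad
\theta_i=\frac1{\ell_i}\sum_jA_{ij}x_j,\qquad \pi_i=\frac{\ell_i}\ell .
\]
Then (i) holds for some $r_0\in(0,1]$. To make $r_0$ independent of $d$, fix one configuration with $\ell\ge(1-\gamma)K_G\|A\|_{\infty\to1}$. It lies in some dimension $d_0$ and serves for all $d\ge d_0$, which leaves finitely many dimensions.

For (ii), let $q_{\pm j}$ be the densities of $Q(\cdot\mid\pm x_j)$ with respect to a common measure, and let $D(z)=\max_j|q_j(z)-q_{-j}(z)|$. Applying the definition of $\|A\|_{\infty\to1}$ at each message $z$ gives
\[
\sum_i\pi_i\normone{Q\nu_i}=\frac1{2\ell}\int\sum_i\Bigl|\sum_jA_{ij}(q_j-q_{-j})\Bigr|\le\frac{\|A\|_{\infty\to1}}{2\ell}\int D\le\frac1{2K}\int D .
\]
It remains to show that $\int D\le2\sigma$. By privacy, almost everywhere all the densities lie between their minimum and $e^\epsilon$ times that minimum. Hence $D\le(e^\epsilon-1)q_1$, and $\int D\le e^\epsilon-1$. For a one-bit channel, the conditional law of $S$ is $\epsilon$-LDP on the points $\pm x_j$ for almost every $J$. By~\eqref{eq:tv}, each of the two values of $S$ contributes at most $\tau$ to $\int D$.
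\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:attack}]
Let $v_t=rs_t$. The adversary selects client $t$ with probability $v_t/(1+v_t)$, independently of everything else. Given the public coins, put $p_t^\pm=Q_t(P_0\pm r\nu)$. The measure $\max(p_t^+,p_t^-)$ has mass $1+r\normone{Q_t\nu}\le1+v_t$. Scale it up to a measure $m_t$ of mass $1+v_t$.

Under the population $P_0\pm r\nu$, a selected client draws its message from $(m_t-p_t^\pm)/v_t$. Given the public coins, the received messages are then independent with laws $m_t/(1+v_t)$, whichever sign holds.

By concavity, the expected fraction of selected clients is at most $rs/(1+rs)<\alpha$. By Hoeffding's inequality, more than $\alpha n$ are selected with probability at most $\beta_n=\exp(-2n(\alpha-\frac{rs}{1+rs})^2)$. In that case the adversary corrupts nobody. The server's views under the two populations are now within total variation distance $2\beta_n$. Since $\norm{\hat\mu-r\theta}+\norm{\hat\mu+r\theta}\ge2r$, the two risks sum to at least $2r(1-2\beta_n)$.
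\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

Take $a_\gamma=r_0/4$, with $r_0$ from Lemma~\ref{lem:hard}. Both upper bounds below use one-bit protocols.

\textbf{Part 1: Private coins.} Theorems~\ref{thm:robust} and~\ref{thm:rep} give $\Rpriv\le(K_G(d)+\gamma')\bar\alpha/\tau$ for every $\gamma'>0$, and hence $\Rpriv\le K_G(d)\bar\alpha/\tau$.

Conversely, let $r<K\bar\alpha/\sigma$, so that $r\le4\alpha/\tau\le r_0$. Given channels $Q_1,\dots,Q_n$, average Lemma~\ref{lem:hard}(ii) over the clients. This yields an index $i$ with $\frac1n\sum_t\normone{Q_t\nu_i}\le\sigma/K$. Lemma~\ref{lem:attack}, with $s_t=\normone{Q_t\nu_i}$ and $s=\sigma/K$, bounds the risk below by $r(1-o(1))$, uniformly over protocols. Therefore
\[
\Rpriv\ge\frac{K\bar\alpha}\sigma=(1-\gamma)\,\frac\tau\sigma\,K_G(d)\,\frac{\bar\alpha}\tau .
\]

\textbf{Part 2: Public coins.} For the lower bound, let $P_0$ be uniform on $\{\pm e_1\}$ and $\nu=(\delta_{e_1}-\delta_{-e_1})/2$. By~\eqref{eq:tv}, $\normone{Q\nu}\le\tau$ for every $\epsilon$-LDP channel. Since $\bar\alpha/\tau\le1$, Lemma~\ref{lem:attack} applies with $s_t=\tau$ to every $r<\bar\alpha/\tau$. Hence $\Rpub\ge\bar\alpha/\tau$.

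For the upper bound, let $\omega_1,\dots,\omega_n$ be independent uniform public directions, and let client $t$ send the sign $S_t$ of~\eqref{eq:hemi}. With $c_d=\E|\ip\omega{e_1}|$, an honest client has $\E[S_t\omega_t]=\tau c_d\mu$. The server outputs
\[
\hat\mu=\frac1{n_0\tau c_d}\sum_tS_t\omega_t .
\]
As before, assume that the corrupted set $\mathcal B$ has exactly $\lfloor\alpha n\rfloor$ elements, and condition on it. The honest part of $\hat\mu$ has expected distance at most $1/(\tau c_d\sqrt{n_0})$ from $\mu$. The directions of the corrupted clients are still independent and uniform. By symmetrization and the contraction principle,
\[
\E\Bigl\|\sum_{t\in\mathcal B}S_t\omega_t\Bigr\|_2\le\E\sup_{\norm\theta=1}\sum_{t\in\mathcal B}|\ip{\omega_t}\theta|\le c_d|\mathcal B|+2\sqrt{|\mathcal B|}.
\]
Thus $\E\norm{\hat\mu-\mu}\le\bar\alpha/\tau+o(1)$ as $n\to\infty$.\qed

\section{Proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

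\textbf{Part 1: Upper bound.} The clients run Algorithm~\ref{alg:enc}. Normalize the signed histogram $h$ by $n$ instead of $n_0$, and let $h^*\in\cC$ be as in Appendix~\ref{app:alg}. Before the attack, $\E\normone{h-h^*}\le\sqrt{N/n}$. The attack moves $h$ by at most $2\alpha$ in $\ell_1$. Put $\beta=(N/n)^{1/4}$ and output
\[
\Omega=\bigl\{U^\top v/\tau:\ v\in\cC,\ \normone{v-h}\le2\alpha+\beta\bigr\}.
\]
By Markov's inequality, $\mu\in\Omega$ with probability at least $1-\beta$. By Lemma~\ref{lem:code}, the diameter of $\Omega$ is at most $2L(2\alpha+\beta)/\tau$. Let $n\to\infty$, and then let $L\to K_G(d)$ using Theorem~\ref{thm:rep}.

\medskip
\textbf{Part 2: Lower bound.} Use the objects of Lemma~\ref{lem:hard}. Fix $r<2K\alpha/\sigma$, so that $r\le r_0$, and fix $\alpha'$ with $r\sigma/(2K)<\alpha'<\alpha$. Consider a sequentially interactive public-coin protocol whose output $\Omega$ has diameter less than $2r$. We show that its failure probability stays bounded away from zero.

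A \emph{transcript} consists of the public coins, the received messages and the output. Let $\mathbb P_0$ be its law under $P_0$ with no attack. The channels are functions of the transcript, and hence so are the numbers
\[
\Sigma_i=\frac r2\sum_{t=1}^n\normone{Q_t\nu_i}.
\]
By Lemma~\ref{lem:hard}(ii), every transcript has $\sum_i\pi_i\Sigma_i\le nr\sigma/(2K)$. Choose $i$ with $\E_0\Sigma_i\le nr\sigma/(2K)$. Markov's inequality gives
\[
\mathbb P_0(\Sigma_i\le\alpha'n)\ge p:=1-\frac{r\sigma}{2K\alpha'}>0 .
\]
The set $\Omega$ misses at least one of the points $\pm r\theta_i$. So for one sign, say $+$, the event $\mathcal E=\{\Sigma_i\le\alpha'n,\ r\theta_i\notin\Omega\}$ has $\mathbb P_0(\mathcal E)\ge p/2$. The other sign is treated identically.

Now run the protocol on $P_0+r\nu_i$, at first against an adversary with no budget. Given the past, the honest message of client $t$ has law $Q_t(P_0+r\nu_i)$. The adversary uses a maximal coupling to deliver a message with law $Q_tP_0$ instead. This changes the message with conditional probability $\frac r2\normone{Q_t\nu_i}$. By induction on $t$, the transcript has law $\mathbb P_0$.

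Let $Y$ be the number of changed messages. Then $Y-\Sigma_i$ is a sum of $n$ martingale differences bounded by $1$. By Chebyshev's inequality,
\[
\Pr(\mathcal E\text{ and }Y\le\alpha n)\ge\frac p2-\frac1{(\alpha-\alpha')^2n}.
\]
The actual adversary follows the same strategy, but makes no change that would exceed its budget. On the displayed event it produces the same transcript, and $\Omega$ misses the true mean $r\theta_i$. Since $p$ does not depend on $n$ or on the protocol, $\Rad\ge r$. Letting $r\uparrow2K\alpha/\sigma$ completes the proof.\qed

\end{document}
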